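# Function-on-Scalar Quantile Regression with Sequential Sampling at the Zero-Crossing Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional quantile regression (FQR) describes how scalar covariates move the quantiles of a functional response. When $n$ curves are recorded on a common grid and the coefficient functions have smoothness $r$, root-$n$ estimation requires order $n^{1/(2r)}$ measurements per curve. We ask how many are required when the locations can be chosen sequentially. Under the zero-crossing condition already used for inference in FQR, a bounded number per curve suffices on average, for every $r\ge1$. More precisely, with $N$ measurements in total and residual curves that cross zero at rate at most $K$, the minimax squared $L_2$ error has order $n^{-1}+\min\{K/N,\,N^{-2r/(2r+1)}\}$. Any diverging number of measurements per curve reproduces the complete-data estimator up to $o_p(n^{-1/2})$ in $L_2$. In the supremum norm, order $\log n$ measurements per curve are necessary and sufficient for the root-$n$ rate, and slightly more yield simultaneous confidence bands. We also determine the minimax rates in both norms for rough residuals and for images. The main tool is an unbiased estimate of an arbitrary binary string with $k$ changes. It has average variance $O(k)$ and reads $O(1+k)$ entries in expectation, whatever the length of the string.

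*Keywords:* Functional data analysis; Quantile regression; Sequential design; Minimax rate; Zero crossings.

## 1 Introduction

Regression of a functional response on scalar covariates is a basic tool for analyzing spectra, signals and images; Morris (2015) surveys the area. In its quantile version, a level $\tau\in(0,1)$ is fixed and independent, identically distributed pairs $(X_i,Y_i)$ satisfy

$$
Y_i(t)=X_i'\beta(t)+\eta_i(t),\qquad P(\eta_i(t)\le0\mid X_i)=\tau,\qquad i=1,\dots,n. \tag{1.1}
$$

Here $X_i\in\mathbb R^d$ and $t\in[0,1]^D$. Curves correspond to $D=1$, and images, as in Zhang et al. (2022), to $D\ge2$.

Liu, Li and Morris (2020) studied (1.1) for curves observed on a common grid of $T$ points. They fitted a quantile regression at every grid point and interpolated the fits. Their only restriction on the dependence within a continuous residual curve is that it changes sign in an interval with probability at most a constant times the interval's length. They obtained the minimax squared error $T^{-2r}+n^{-1}$, with a phase transition at $T\asymp n^{1/(2r)}$, and simultaneous bands for $T\gg n^{1/2}$. The same transition occurs for the mean of noisy curves under both common and independent designs (Cai and Yuan, 2011). Work on design for functional data has treated the placement of a few observations for prediction (Ji and Müller, 2017) and the division of a budget between subjects and sampling depth (Horiguchi et al., 2023).

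Quantile regression, however, uses the residuals through their signs. Under the zero-crossing condition, a curve changes sign only a bounded number of times on average, so a dense grid mostly records the same sign repeatedly. This suggests the question studied here: **if the locations can be chosen, is the cost of FQR governed by the number of zero crossings instead of the size of the grid?**

Two obstacles stand in the way. The signs are defined relative to the unknown $\beta$. Moreover, a curve may make arbitrarily short excursions across zero. A coarse scan followed by bisection misses these, and the resulting bias does not average out over subjects.

The closest methods come from multilevel Monte Carlo for parameter-dependent expectations (Heinrich and Sindambiwe, 1999) and its unbiased randomized form (Rhee and Glynn, 2015). For the signs of a curve, the variance of a multilevel correction falls exactly as fast as its cost grows. In this boundary case the usual cost bound carries a squared logarithm (Giles, 2008). Adaptivity is known to help for certain Sobolev integrands (Heinrich, 2023), and for estimating a single probability by refining samples near the threshold (Haji-Ali et al., 2022). Okoroafor et al. (2023) estimate an average of monotone sequences from adaptive queries. These results do not cover sign sequences with arbitrary excursions, and to our knowledge the minimax cost of FQR over sequential designs has not been determined.

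Our contributions are as follows. Methodologically, we give a randomized reconstruction of a sign sequence that is exactly unbiased. Its cost and variance are controlled by the number of sign changes, with no logarithmic factor. Inserting it into a gradient iteration gives an estimator that adapts to the unknown number of crossings and needs no density estimate.

Theoretically, we determine the minimax rates over all sequential designs, in $L_2$ and in the supremum norm, including their dependence on the crossing rate. Suppose that signs at distance $u$ disagree with probability $O(u^\alpha)$. Then the average number of measurements per subject needed for the root-$n$ rate has exact order

$$
n^{(D-\alpha)/(2r)}\ \text{ in }L_2,\qquad n^{(D-\alpha)/(2r)}\log n\ \text{ in the supremum norm}.
$$

The setting of Liu, Li and Morris is $D=\alpha=1$, where these orders are $1$ and $\log n$.

Computationally, the results apply to a dense data matrix that has already been stored. The complete-data estimator can be reproduced to first order, with a simultaneous band, from a vanishing fraction of the entries.

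Section 2 gives the reconstruction procedure. Section 3 defines the estimator and derives its Bahadur representation. Section 4 treats inference and minimax rates, and Section 5 concludes. All proofs are in the supplement.

**Model and Notation.** The process $Y$ is jointly measurable, and the covariates are known. A *measurement* reveals one value $Y_i(t)$. A *sequential design* chooses each pair $(i,t)$, and decides when to stop, using the covariates, earlier measurements and auxiliary randomness. Write $f_t(\cdot\mid x)$ for the conditional density of $\eta(t)$, and put

$$
J(t)=E[XX'f_t(0\mid X)],\qquad S_n(t)=\frac1n\sum_{i=1}^nX_i\big(\tau-\mathbf 1\{\eta_i(t)\le0\}\big).
$$

The Euclidean and operator norms are $\|\cdot\|$, the $L_p$ norm on $[0,1]^D$ is $\|\cdot\|_p$, and $\mathbb P_n$ is the empirical measure. Constants $c,C>0$ may change from line to line. They depend only on the fixed constants of the model, and never on $n$, $T$, the budget $N$ or the crossing rate $K$.

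## 2 Unbiased Recovery of a Sign Sequence

Let $I$ be an interval of integers whose length is a power of two, and let $z\in\{0,1\}^I$ be fixed. For a subinterval $B$, let $k(B)$ be the number of pairs $l,l+1\in B$ with $z_l\ne z_{l+1}$. Dyadic subintervals are those obtained from $I$ by repeated halving. Define the recursive procedure $\mathrm{Probe}(I)$ as follows.

1. Read the first entry, $z_*=z_{\min I}$. If $|I|=1$, return it.
2. Read $z_s$ at a uniformly drawn $s\in I$. If $z_s=z_*$, return $z_*\mathbf 1_I$.
3. Otherwise let $I_j$ be the dyadic subinterval of length $2^{-j}|I|$ containing $s$. For $j=1,2,\dots$, read $z$ at a fresh uniform point of $I_j$. Stop at the first index $j=\nu$ at which the value differs from $z_*$. This happens at the latest when $I_j=\{s\}$.
4. For each $j\le\nu$, cut $I_j$ into consecutive pieces of length $\max\{1,2^{-2j-1}|I|\}$. Run Probe independently on all pieces, and concatenate the outputs for $I_j$ into a vector $\hat z^{(j)}$ that vanishes off $I_j$. Return
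$$
\hat z=z_*\mathbf 1_I+\sum_{j=1}^{\nu}2^j\big(\hat z^{(j)}-z_*\mathbf 1_{I_j}\big).
$$

**Theorem 1 (Unbiased Recovery).** *For every $z$, the output of $\mathrm{Probe}(I)$ satisfies*

$$
E\hat z=z,\qquad \frac1{|I|}\sum_{l\in I}\operatorname{Var}(\hat z_l)\le22\,k(I),\qquad \max_l|\hat z_l|\le4|I|.
$$

*The expected number of entries read is at most $2+36\,k(I)$.*

*Remark 1.* Exact recovery is much more expensive. Locating a single change takes about $\log_2|I|$ readings, and ruling out an isolated flipped entry takes all $|I|$. Step 3 can be viewed as a randomized Calderón–Zygmund stopping rule.

## 3 Bahadur Representation for the Sequential Estimator

We use the following standard conditions throughout. They are implied by the conditions with the same labels in Liu, Li and Morris (2020).

- (A1) $\|X\|\le\xi$ almost surely, and $\lambda_{\min}(E[XX'])\ge1/M$.
- (A2) For all $t$ and $x$, the density $f_t(\cdot\mid x)$ is bounded by $\bar f$ and is Lipschitz with constant $\bar f'$.
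- (A3) For all $t$ and $x$, $f_t(0\mid x)\ge f_{\min}>0$.

We also assume $\sup_t\|\beta(t)\|\le R_0$. Fix any ordered list of locations $t_1,\dots,t_T$, with $T\ge2$.

The first task is to approximate the quantile regression score at all locations at once. Given a binary array $(z_{il})$ with $n$ rows and $T$ columns, let

$$
G_l=\frac1n\sum_{i=1}^nX_i(\tau-z_{il}).
$$

For $\epsilon\in(0,1]$ and $\Lambda\ge1$, the procedure $\mathrm{Score}(\epsilon,\Lambda)$ has three steps.

1. *Choose a block length.* Draw independent uniform pairs $(i,l)$ with $l<T$, and read $z_{il}$ and $z_{i,l+1}$. Stop when two draws have shown a change, or after $\lfloor\min\{T,1/\epsilon\}\rfloor$ draws. Let $h$ be the largest power of two not exceeding the number of draws.
2. *Probe random rows.* Put $\lambda=\epsilon/8$ and $Q=\lceil\Lambda\epsilon^{-2}\rceil$. For $q=1,\dots,Q$, form the probability vector
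$$
\pi_{ql}\propto\exp\Big(\lambda^2\sum_{q'<q}\hat z_{q'l}^2\Big),\qquad l=1,\dots,T,
$$
and draw a row $i_q$ uniformly. Stretch this row by repeating its $l$th entry $\lceil T\pi_{ql}\rceil$ times, and pad it with copies of the last entry until its length is a multiple of $h$. Stretching only relabels positions and requires no readings. Run Probe independently on consecutive blocks of length $h$. Let $\hat z_{ql}$ be the average output over the copies of entry $l$.
3. *Average.* Return $\hat G_l=\tau n^{-1}\sum_iX_i-Q^{-1}\sum_qX_{i_q}\hat z_{ql}$.

The weights direct effort toward locations whose estimates have been most variable. Exponential weights were used to place queries in a related way by Okoroafor et al. (2023).

The estimator is a projected gradient iteration with geometrically growing batches, a familiar device in stochastic optimization (Friedlander and Schmidt, 2012). Put

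$$
R=R_0+\frac{M\xi}{f_{\min}},\quad \gamma=\frac1{2\bar f\xi^2},\quad c_1=\frac{f_{\min}}{2M}\min\Big\{1,\frac{f_{\min}}{4\bar f'\xi R}\Big\},\quad \rho=\Big(1-\frac{\gamma c_1}2\Big)^{1/2}.
$$

Let $\Pi$ be the projection onto $\mathcal B=\{b:\|b\|\le R\}$, and start from $b_l^0=0$. In round $j\ge0$, apply $\mathrm{Score}(\rho^j,\Lambda)$ with fresh randomness to the array $z_{il}=\mathbf 1\{Y_i(t_l)\le X_i'b_l^j\}$. Each entry read costs one measurement. With output $\hat G^j$, set

$$
b_l^{j+1}=\Pi\big(b_l^j+\gamma\hat G_l^j\big),\qquad l=1,\dots,T. \tag{3.1}
$$

For a target accuracy $\epsilon\in(0,1]$, the *sequential estimator* is $\tilde\beta(t_l)=b_l^{j_*}$, where $j_*$ is the first $j$ with $\rho^j\le\epsilon$.

Its cost depends on the expected number of sign changes along the list,

$$
\kappa=\sum_{l<T}P\big(\mathbf 1\{\eta(t_l)\le0\}\ne\mathbf 1\{\eta(t_{l+1})\le0\}\big).
$$

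**Theorem 2 (Bahadur Representation and Cost).** *Suppose (A1)–(A3) hold, and let $\delta_n=\{\log(nT)/n\}^{3/4}$. Then*

$$
\tilde\beta(t_l)-\beta(t_l)=J(t_l)^{-1}S_n(t_l)+e_l,\qquad E\Big[\frac1T\sum_{l=1}^T\|e_l\|^2\Big]\le C(\epsilon+\delta_n)^2.
$$

*If $\Lambda\ge\log(2T)$, then also $E\max_l\|e_l\|\le C(\epsilon+\delta_n)$. The expected number of measurements is at most*

$$
C\Lambda\epsilon^{-2}\big\{1+\kappa+T(\epsilon+\delta_n+n^{-1/2})\big\}. \tag{3.2}
$$

*Remark 2.* The error bounds need no smoothness of $\beta$ and no condition on the dependence within a curve. Dependence affects only the cost, and the procedure does not use the value of $\kappa$. For $T\asymp n^{1/2}$, $\epsilon=n^{-1/2}$ and $\Lambda=1$, it reads $O\{n(1+\kappa)\}$ entries of a matrix that has order $n^{3/2}$ entries.

*Remark 3.* No schedule fixed in advance can give the uniform bound. A fixed schedule of $N$ measurements leaves some location $t_l$ with at most $N/T$ of them. Suppose the residual takes one common value at all other locations and an independent value at $t_l$. Then $\kappa\le2$, but only those $N/T$ measurements carry information on $\beta(t_l)$.

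## 4 Asymptotic Properties of the Interpolated Sequential Estimator

### 4.1 Equivalence to the Complete-data Estimator

In this subsection $D=1$, the distribution is fixed, and we adopt the remaining assumptions of Liu, Li and Morris (2020).

- (A4) $\beta$ has a bounded derivative.
- (A5) The conditional density of $Y(t)$ given $X$ has a derivative in $t$ that is bounded uniformly in all its arguments.
- (A6) The paths of $\eta$ are continuous. Given $X$, the probability that $\eta$ changes sign in $[t,s]$ is at most $K(s-t)$.

Suppose the data are available on a grid that contains $0$ and $1$, has mesh $o(n^{-1/2})$, and has $T_0$ points with $\log T_0\log n=o(n^{1/3})$. Fix a unit vector $a$ and let $\mu=a'\beta$. The *complete-data estimator* $\hat\mu$ fits an ordinary quantile regression at every grid point, multiplies the fit by $a'$, and interpolates linearly.

We use Theorem 3 of Liu, Li and Morris (2020). For any such sequence of grids it gives, together with (A4),

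$$
\|\hat\mu-\mu-a'J^{-1}S_n\|_\infty=o_p(n^{-1/2}),\qquad \sqrt n\,a'J^{-1}S_n\rightsquigarrow\mathbb G\ \text{ in }\ell^\infty[0,1], \tag{4.1}
$$

where $\mathbb G$ is a centered Gaussian process with continuous paths.

Let $\epsilon=n^{-1/2}/g_n$, where $g_n\to\infty$, $g_n\le\log n$, and $\epsilon$ is at least the mesh of the grid. Thin the grid by starting at $0$, repeatedly keeping the first point at distance at least $\epsilon$ from the last point kept, and finally keeping $1$. Compute $\tilde\beta$ on this subgrid, and let $\tilde\mu$ be the linear interpolant of $a'\tilde\beta$.

**Theorem 3 (First-order Equivalence).** *Suppose (A1)–(A6) hold.*

*(a) Let $m_n\to\infty$. If $\Lambda=1$ and $g_n^3=o(m_n)$, then $\tilde\mu$ uses $o(nm_n)$ measurements in expectation, and $\|\tilde\mu-\hat\mu\|_2=o_p(n^{-1/2})$.*

*(b) Let $m_n/\log n\to\infty$. If $\Lambda=\log(2T)$ and $g_n^3=o(m_n/\log n)$, then $\tilde\mu$ uses $o(nm_n)$ measurements in expectation, and $\|\tilde\mu-\hat\mu\|_\infty=o_p(n^{-1/2})$. In particular, $\sqrt n(\tilde\mu-\mu)\rightsquigarrow\mathbb G$ in $\ell^\infty[0,1]$.*

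A critical value can be obtained cheaply by subsampling (Politis and Romano, 1994). Let $n_0=\lfloor n^{1/5}\rfloor$, take $n_0$ disjoint batches of $n_0$ curves, and measure these curves on the whole subgrid. Let $\hat\mu_v$ be the complete-data estimator computed from batch $v$ on the subgrid. For $\alpha_0\in(0,1)$, let $\hat c$ be the empirical $(1-\alpha_0)$ quantile of the numbers $\sqrt{n_0}\|\hat\mu_v-\tilde\mu\|_\infty$.

**Theorem 4 (Simultaneous Confidence Band).** *In the setting of Theorem 3(b), computing $\hat c$ takes $o(n)$ additional measurements, and*

$$
P\big(|\tilde\mu(t)-\mu(t)|\le\hat c/\sqrt n\ \text{ for all }t\in[0,1]\big)\to1-\alpha_0.
$$

### 4.2 Minimax Rates over Sequential Designs

We return to a general dimension $D$. Fix $\alpha\in(0,1]$, $r\ge\alpha$ and $L>0$. The constant $K\ge1$ may depend on $n$. Let $\mathcal P$ be the class of distributions satisfying (1.1), (A1)–(A3) and the following two conditions.

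- (B1) Every coordinate of $\beta$ has partial derivatives up to order $\lceil r\rceil-1$, including order zero, bounded by $L$. Those of the highest order are Hölder continuous with exponent $r-\lceil r\rceil+1$ and constant $L$.
- (B2) For all $t,s$, $\;P\big(\mathbf 1\{\eta(t)\le0\}\ne\mathbf 1\{\eta(s)\le0\}\big)\le K\|t-s\|^\alpha$.

*Remark 4.* Assumption (A6) implies (B2) with $\alpha=1$. Smaller values of $\alpha$ allow infinitely many crossings. For example, an Ornstein–Uhlenbeck residual has $\alpha=1/2$.

To exclude degenerate classes, assume that $\xi\ge\sqrt d$ and $M\ge1$. Assume also that some smooth density with $\tau$th quantile zero satisfies (A2)–(A3) and is constant near zero. Such a density exists whenever $f_{\min}$ is small enough.

For $N\ge n\ge2$ and $p\in\{2,\infty\}$, define

$$
\mathcal R_p(n,N)=\inf\ \sup_{P\in\mathcal P}E_P\|\check\beta-\beta\|_p.
$$

The infimum is over all estimators $\check\beta$ and all sequential designs that use at most $N$ measurements in expectation under every $P\in\mathcal P$. Put

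$$
\varphi(x)=\min\Big\{(K/x)^{r/(2r+D-\alpha)},\ x^{-r/(2r+D)}\Big\}
$$

and

$$
\psi_2=n^{-1/2}+\varphi(N),\qquad \psi_\infty=\Big\{\frac{\log(2\min\{K,n\})}{n}\Big\}^{1/2}+\varphi\Big(\frac N{\log N}\Big).
$$

**Theorem 5 (Minimax Lower Bound).** *For $p\in\{2,\infty\}$, $\;\mathcal R_p(n,N)\ge c\,\psi_p$.*

**Theorem 6 (Minimax Upper Bound).** *For $p\in\{2,\infty\}$, $\;\mathcal R_p(n,N)\le C\psi_p$. The bound is attained by piecewise polynomial interpolation of the sequential estimator.*

For $D=\alpha=1$, with $m=N/n$ measurements per curve, these theorems give

$$
\mathcal R_2(n,nm)^2\asymp\frac1n+\min\Big\{\frac K{nm},\ (nm)^{-2r/(2r+1)}\Big\}. \tag{4.2}
$$

The root-$n$ rate is therefore attainable exactly when $m\gtrsim\min\{K,n^{1/(2r)}\}$. The crossing rate sets the required sampling frequency until it reaches the common-grid threshold. For fixed $K$, the phase transition in $L_2$ disappears, and the one in the supremum norm occurs at $m\asymp\log n$ for every $r\ge1$.

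*Remark 5.* The distributions used to prove Theorem 5 have infinitely differentiable sample paths. For $D=\alpha=1$ they satisfy all of (A1)–(A6). Thus the factor $\log n$ cannot be avoided uniformly under the assumptions of Section 4.1 either.

## 5 Discussion

The zero-crossing condition was introduced to obtain a Gaussian limit for the interpolated estimator. Our results show that it also determines how much data FQR needs. For $D>\alpha$, the polynomial exponents are those suggested by the usual multilevel balance of cost and variance, and Theorem 5 shows that no sequential design improves them. In the boundary case $D=\alpha=1$, Theorem 1 removes the logarithmic loss in $L_2$ altogether.

The results have several limitations. The design revisits subjects and reads locations out of order. It suits stored data, simulators and specimens that can be measured again, but not longitudinal studies running in real time. Like (A6), condition (B2) excludes independent measurement errors, although Theorem 2 remains valid for them with a larger $\kappa$. We count measurements and not arithmetic operations. The budget holds in expectation, and a hard cap at $N/u$ interrupts the procedure with probability at most $u$. Finally, the constants are conservative, and we have not studied numerical performance.

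---

# Supplement

Section S.1 states four lemmas, Section S.2 proves the theorems, and Section S.3 proves the lemmas.

We use Bernstein's inequality in the following form. A centered average of $n$ i.i.d. bounded variables with variance at most $v$ exceeds $C(\sqrt{vx/n}+x/n)$ in absolute value with probability at most $2e^{-x}$. Consequently, the expected maximum absolute value of $q$ such averages is at most $C\{\sqrt{v\log(2q)/n}+\log(2q)/n\}$.

## S.1 Statement of Lemmas

**Lemma 1.** *Fix the covariates and a binary array whose rows have $\bar k$ changes on average. The output of $\mathrm{Score}(\epsilon,\Lambda)$ satisfies*

$$
E\Big[T^{-1}\sum_l\|\hat G_l-G_l\|^2\Big]\le C\epsilon^2.
$$

*If $\Lambda\ge\log(2T)$, then also $E\max_l\|\hat G_l-G_l\|\le C\epsilon$. The expected number of readings is at most $C\Lambda\epsilon^{-2}(1+\bar k+T\epsilon)$.*

For the next lemma, write $\beta_l=\beta(t_l)$ and

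$$
\beta_l^\circ=\beta_l+J(t_l)^{-1}S_n(t_l),\qquad \Psi_l(b)=\mathbb P_n\big[X(\tau-\mathbf 1\{Y(t_l)\le X'b\})\big],
$$

$$
\Delta_{l,b}=\mathbf 1\{Y(t_l)\le X'b\}-\mathbf 1\{\eta(t_l)\le0\}.
$$

Since $\|J(t)^{-1}\|\le M/f_{\min}$ and $\|S_n(t)\|\le\xi$, we always have $\beta_l^\circ\in\mathcal B$.

**Lemma 2.** *Under (A1)–(A3), there is an event $\Omega_n$, determined by the complete data and of probability at least $1-n^{-2}$, on which the following hold for all $l$ and all $b\in\mathcal B$:*

$$
\|b+\gamma\Psi_l(b)-\beta_l^\circ\|\le\rho^2\|b-\beta_l^\circ\|+C\delta_n, \tag{S.1}
$$

$$
\mathbb P_n|\Delta_{l,b}|\le C(\|b-\beta_l\|+\delta_n). \tag{S.2}
$$

**Lemma 3.** *Suppose (A1) and (B2) hold. Let $H$ be a power of two with $\log H\le C\log n$. Then*

$$
E\max_{t\in\{0,1/H,\dots,1\}^D}\|S_n(t)\|\le C\{\log(2\min\{K,n\})/n\}^{1/2}.
$$

**Lemma 4.** *In the setting of Section 4.2, there is a constant $c_*\in(0,1]$ with the following property. Let $H\ge1$ be an integer, let $0<\theta\le c_*H^{-r}/2$, and put*

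$$
\sigma=c_*\min\{1,KH^{-\alpha}\},\qquad \iota=\frac{4\theta^2}{\sigma}\min\{n,NH^{-D}\}.
$$

*If $\iota\le1$, then $\mathcal R_2(n,N)\ge c\theta$. If $\iota\le\frac12\log(2H^D)$, then $\mathcal R_\infty(n,N)\ge c\theta$.*

## S.2 Proofs of Theorems

**Proof of Theorem 1.** We use induction on $|I|$. The case $|I|=1$ is immediate.

Below, $A$ and $B$ denote proper dyadic subintervals of $I$. Let $p_B$ be the proportion of entries in $B$ that differ from $z_*$, and put

$$
w_B=p_B\prod_{A:\,B\subsetneq A\subsetneq I}(1-p_A).
$$

Call $B$ *selected* if Step 3 is reached and $B=I_j$ for some $j\le\nu$. This happens exactly when $s\in B$, $z_s\ne z_*$, and the readings in all intervals strictly between $B$ and $I$ equal $z_*$. Hence

$$
P(B\text{ is selected})=\frac{|B|}{|I|}\,w_B. \tag{S.3}
$$

Set $\nu=0$ if Step 3 is not reached. For each $l\in I$, telescoping gives

$$
\sum_{B\ni l}w_B=1-\prod_{B\ni l}(1-p_B)\le1, \tag{S.4}
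$$

with equality if $z_l\ne z_*$. We claim that

$$
\sum_Bw_Bk(B)\le k(I),\qquad \sum_Bw_B\le4k(I). \tag{S.5}
$$

The first bound follows by applying (S.4) at each change. For the second, the two halves of $I$ contribute at most $2$, and contribute nothing if $k(I)=0$. The two halves of a proper subinterval $A$ together contribute $2(1-p_A)w_A$. This vanishes when $k(A)=0$, so it is at most $2w_Ak(A)$. Summing over $A$ proves (S.5).

*Mean.* Given Steps 1–3, the induction hypothesis shows that $\hat z^{(j)}$ has mean $z\mathbf 1_{I_j}$. By (S.3) and (S.4),

$$
E\hat z_l=z_*+(z_l-z_*)\sum_{B\ni l}w_B=z_l.
$$

*Variance.* Given Steps 1–3, the mean of $\hat z-z_*\mathbf 1_I$ is $\sum_{j\le\nu}2^j(z-z_*)\mathbf 1_{I_j}$. At an entry whose smallest selected interval is $I_j$, this has absolute value at most $2^{j+1}$. Its squared norm is therefore at most

$$
\sum_{j\le\nu}4^{j+1}|I_j|=4|I|\sum_{j\le\nu}2^j.
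$$

By (S.3) and (S.5), the expectation of this quantity is at most $16|I|k(I)$.

Given Steps 1–3, the recursive calls are independent. Pieces of length one have no variance, and all other pieces of $I_j$ have length at most $|I_j|/4$. The conditional variances thus sum to at most

$$
\sum_{j\le\nu}4^j\cdot\frac{22}4|I_j|k(I_j)=5.5\,|I|\sum_{j\le\nu}2^jk(I_j).
$$

This has expectation at most $5.5\,|I|k(I)$. The law of total variance gives the claim, since $16+5.5\le22$.

*Maximum.* By induction, $|\hat z_l^{(j)}-z_*|\le1+2|I|4^{-j}$ on $I_j$. This also holds when the pieces have length one. Therefore

$$
|\hat z_l|\le1+\sum_{j=1}^{\log_2|I|}2^j\big(1+2|I|4^{-j}\big)\le4|I|.
$$

*Cost.* A selected interval $B$ requires one reading in Step 3 and has at most $2|I|/|B|$ pieces. Since $|B|\le|I|/2$, the expected number of readings is at most

$$
2+\sum_B\frac{|B|}{|I|}w_B\Big(1+\frac{4|I|}{|B|}+36k(B)\Big)\le2+4.5\sum_Bw_B+18\sum_Bw_Bk(B)\le2+36k(I).\qquad\square
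$$

**Proof of Theorem 2.** Condition on the complete data, and suppose $\Omega_n$ holds. The projection $\Pi$ does not increase the distance to $\beta_l^\circ$. By (S.1),

$$
\|b_l^{j+1}-\beta_l^\circ\|\le\rho^2\|b_l^j-\beta_l^\circ\|+C\delta_n+\gamma\|\hat G_l^j-\Psi_l(b_l^j)\|.
$$

Let $x_j^2$ be the conditional expectation of $T^{-1}\sum_l\|b_l^j-\beta_l^\circ\|^2$. Apply Lemma 1 given the earlier rounds, and then Minkowski's inequality, to obtain

$$
x_{j+1}\le\rho^2x_j+C\delta_n+C\rho^j.
$$

Since $x_0\le R$, it follows that $x_j\le C(\rho^j+\delta_n)$. If $\Lambda\ge\log(2T)$, the same recursion holds for the conditional expectation of $\max_l\|b_l^j-\beta_l^\circ\|$.

Off $\Omega_n$, all these distances are at most $2R$, and $n^{-2}\le C\delta_n^2$. Taking $j=j_*$ proves both error bounds.

Let $\bar k_j$ be the average number of changes per row in round $j$. Flipping one entry of a string adds at most two changes. Comparing with the true sign sequences, and using (S.2) and $E\|\beta_l^\circ-\beta_l\|^2\le C/n$, we get

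$$
E\bar k_j\le\kappa+2\sum_lE\,\mathbb P_n|\Delta_{l,b_l^j}|\le\kappa+CT(\rho^j+\delta_n+n^{-1/2}).
$$

By Lemma 1, the expected cost of round $j$ is at most

$$
C\Lambda\rho^{-2j}\{1+\kappa+T(\rho^j+\delta_n+n^{-1/2})\}.
$$

Since $\rho^j>\epsilon$ for $j<j_*$, summing the geometric series gives (3.2). $\square$

**Proof of Theorem 3.** The subgrid has $T\le\epsilon^{-1}+2$ points and mesh at most $2\epsilon$. Thus $\delta_n=o(n^{-1/2})$, and (A6) gives $\kappa\le K$. As $K$ is fixed here, (3.2) is $O(\Lambda ng_n^3)$. This proves both statements on cost.

Let $\mathcal I$ denote linear interpolation on the subgrid. By Theorem 2,

$$
\tilde\mu=\mathcal I\mu+\mathcal I(a'J^{-1}S_n)+\mathcal I(a'e).
$$

Assumption (A4) gives $\|\mathcal I\mu-\mu\|_\infty=O(\epsilon)$. The weak convergence in (4.1) implies asymptotic equicontinuity, so

$$
\|\mathcal I(a'J^{-1}S_n)-a'J^{-1}S_n\|_\infty=o_p(n^{-1/2}).
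$$

Finally,

$$
\|\mathcal I(a'e)\|_2^2\le2\epsilon\sum_l\|e_l\|^2\le\frac6T\sum_l\|e_l\|^2,\qquad \|\mathcal I(a'e)\|_\infty\le\max_l\|e_l\|.
$$

Theorem 2 makes the relevant norm $o_p(n^{-1/2})$ in each case. Comparing with (4.1) completes the proof. $\square$

**Proof of Theorem 4.** The additional cost is $n_0^2T=O(n^{9/10}\log n)=o(n)$.

Replacing $\tilde\mu$ by $\mu$ changes every batch statistic by at most $\sqrt{n_0}\|\tilde\mu-\mu\|_\infty=o_p(1)$. After this replacement the statistics are i.i.d. The subgrid meets the requirements of (4.1) for sample size $n_0$, so their common law converges to that of $\|\mathbb G\|_\infty$.

The norm of a nonzero centered Gaussian element of $C[0,1]$ has a distribution function that is continuous and strictly increasing on $[0,\infty)$ (Davydov et al., 1998, Section 11). Hence $\hat c$ converges in probability to the $(1-\alpha_0)$ quantile of $\|\mathbb G\|_\infty$. The result follows from Theorem 3(b). $\square$

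**Proof of Theorem 5.** We obtain each term of $\psi_p$ from Lemma 4. Below, $c'>0$ is a sufficiently small constant.

For the first term of $\psi_2$, take $H=1$ and $\theta=c'n^{-1/2}$.

For the first term of $\psi_\infty$, take

$$
H=\big\lfloor\min\{K,n^{1/(4r)}\}\big\rfloor,\qquad \theta=c'\{\log(2H)/n\}^{1/2}.
$$

Then $\sigma=c_*$, $\theta H^r\le Cc'$, and $\iota\le4c'^2c_*^{-1}\log(2H)$. The lemma applies, and $\log(2H)\asymp\log(2\min\{K,n\})$.

For the second terms, let $x=N$ if $p=2$, and $x=N/\log N$ if $p=\infty$. Take $H=\lceil\varphi(x)^{-1/r}\rceil$ and $\theta=c'H^{-r}$. Since $\varphi(x)\le1$, we have $\theta\asymp\varphi(x)$. The definition of $\varphi$ gives

$$
H^{2r+D}\min\{1,KH^{-\alpha}\}\ge x,\qquad\text{so}\qquad \iota\le\frac{4c'^2}{c_*}\,\frac Nx.
$$

For $p=2$, this is at most $1$. For $p=\infty$, it is at most $\frac12\log(2H^D)$, because $H\ge x^{1/(2r+D)}$ and $x\ge\sqrt N$. $\square$

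**Proof of Theorem 6.** Let $\epsilon\in[n^{-1/2},1]$, and let $H$ be the smallest power of two that is at least $\max\{\epsilon^{-1/r},\lceil r\rceil\}$. Run the sequential estimator, with $R_0=\sqrt dL$, on the lattice $\{0,1/H,\dots,1\}^D$ listed row by row. Then $T=(H+1)^D$, $\log(2T)\le C\log n$, and $\delta_n\le Cn^{-1/2}$.

By (B2), each of the $(H+1)^{D-1}$ lattice rows has at most $KH^{1-\alpha}$ sign changes in expectation. Passing to the next row adds at most one. As $\kappa\le T$ and $r\ge\alpha$,

$$
1+\kappa+T\epsilon\le CH^D\min\{1,KH^{-\alpha}\}.
$$

Thus (3.2) is at most

$$
C\Lambda\min\big\{K\epsilon^{-(2r+D-\alpha)/r},\ \epsilon^{-(2r+D)/r}\big\}. \tag{S.6}
$$

For $p=2$, take $\Lambda=1$ and $x=N$. For $p=\infty$, take $\Lambda=\log(2T)\le C\log N$ and $x=N/\log N$. Choose $\epsilon=\max\{n^{-1/2},C'\varphi(x)\}$. For a sufficiently large constant $C'$, (S.6) is at most $N$. If this choice exceeds $1$, use the initial value $0$, which takes no measurements and has bounded error.

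On each lattice cell, interpolate $\tilde\beta$ by the tensor Lagrange polynomial through a cube of $(\lceil r\rceil+1)^D$ adjacent lattice points containing the corners of the cell. Call this operator $\mathcal I$. Its basis polynomials are uniformly bounded, and each lattice point is used by a bounded number of cells. Therefore

$$
\|\mathcal Iv\|_2^2\le CT^{-1}\sum_l\|v_l\|^2,\qquad \|\mathcal Iv\|_\infty\le C\max_l\|v_l\|.
$$

The operator reproduces the Taylor polynomials of $\beta$, so (B1) gives $\|\mathcal I\beta-\beta\|_\infty\le CH^{-r}\le C\epsilon$.

Theorem 2 and $E\|S_n(t)\|^2\le\xi^2/n$ now give $E\|\mathcal I\tilde\beta-\beta\|_2^2\le C\epsilon^2$, which settles $p=2$. Theorem 2 and Lemma 3 settle $p=\infty$. $\square$

## S.3 Proofs of Lemmas

**Proof of Lemma 1.** Each draw in Step 1 shows a change with probability $p=\bar k/(T-1)$. Let $W$ be the waiting time for the second success, without the cap. If $p>0$, then $EW=2/p$ and $E(1/W)\le E\{1/(W-1)\}=p$. If $p=0$, then $W=\infty$. In both cases,

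$$
h\le\min\{T,1/\epsilon\},\qquad \bar k\,Eh\le2T,\qquad E(T/h)\le4(1+\bar k+T\epsilon). \tag{S.7}
$$

A stretched row has length at most $3T$ and the same number of changes as the original row. By Theorem 1, its expected cost given $h$ is at most $6T/h+36\bar k$. Step 1 costs at most $2/\epsilon$. Together with (S.7), this proves the cost bound.

Now condition on $h$, and let $E_{q-1}$ denote expectation given the first $q-1$ probed rows. By Theorem 1,

$$
E_{q-1}[X_{i_q}\hat z_{ql}]=\frac1n\sum_iX_iz_{il},\qquad \lambda|\hat z_{ql}|\le4\lambda h\le\frac12.
$$

Entry $l$ has at least $\max\{1,T\pi_{ql}\}$ copies. The variance of an average is at most the average of the variances. Summing the variance bound of Theorem 1 over the blocks therefore gives

$$
\frac1T\sum_lE_{q-1}\hat z_{ql}^2\le V,\qquad \sum_l\pi_{ql}E_{q-1}\hat z_{ql}^2\le V,\qquad\text{where }V=1+\frac{22h\bar k}T. \tag{S.8}
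$$

By (S.7), $EV\le45$. Orthogonality of martingale differences and the first bound in (S.8) show that the mean squared error is at most $45\xi^2/Q\le45\xi^2\epsilon^2$.

For the maximum, put $\Phi_l=\lambda^2\sum_{q\le Q}\hat z_{ql}^2$ and $\Sigma_q=\sum_l\exp(\lambda^2\sum_{q'\le q}\hat z_{q'l}^2)$. Since $e^x\le1+2x$ on $[0,1/4]$, the second bound in (S.8) gives

$$
E_{q-1}\Sigma_q\le(1+2\lambda^2V)\Sigma_{q-1}.
$$

As $\Sigma_0=T$, Jensen's inequality yields

$$
E\big[\max_l\Phi_l\mid h\big]\le\log T+2\lambda^2VQ. \tag{S.9}
$$

Fix $l$ and a signed coordinate vector $u$, and put $x_q=\lambda u'X_{i_q}\hat z_{ql}/\xi$. Then $|x_q|\le1/2$ and $\sum_qx_q^2\le\Phi_l$. The inequality $e^{x-x^2}\le1+x$, valid for $|x|\le1/2$, gives $E_{q-1}e^{x_q-x_q^2}\le\exp(E_{q-1}x_q)$. Iterating,

$$
E\exp\Big\{\sum_q(x_q-E_{q-1}x_q)-\Phi_l\Big\}\le1.
$$

Sum over the $2dT$ choices of $(u,l)$, apply Jensen's inequality, and use (S.9). This gives

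$$
E\max_l\|\hat G_l-G_l\|\le\frac{\sqrt d\,\xi}{\lambda Q}\big\{\log(2dT)+\log T+90\lambda^2Q\big\}.
$$

The right side is at most $C\epsilon$ when $\Lambda\ge\log(2T)$. $\square$

**Proof of Lemma 2.** Put $a_n=\{\log(nT)/n\}^{1/2}$, so that $\delta_n=a_n^{3/2}$. If $a_n>1$, both claims follow from boundedness. Assume $a_n\le1$, and write $u=\|b-\beta_l\|$. By (A1) and (A2), $E|\Delta_{l,b}|\le\bar f\xi u$.

Take a $1/n$-net of $\mathcal B$ with at most $(1+2Rn)^d$ points. If $b^\dagger$ is the net point nearest to $b$, then

$$
|\Delta_{l,b}-\Delta_{l,b^\dagger}|\le\mathbf 1\{|Y(t_l)-X'b^\dagger|\le\xi/n\}.
$$

The indicator on the right has mean at most $C/n$. Apply Bernstein's inequality to these indicators, to $|\Delta_{l,b^\dagger}|$, to the coordinates of $X\Delta_{l,b^\dagger}$, and to the coordinates of $S_n(t_l)$. A union bound gives an event $\Omega_n$ of probability at least $1-n^{-2}$ on which, for all $l$ and $b\in\mathcal B$,

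$$
\|S_n(t_l)\|\le Ca_n,\qquad \|(\mathbb P_n-P)X\Delta_{l,b}\|+\big|(\mathbb P_n-P)|\Delta_{l,b}|\big|\le C(a_n\sqrt u+a_n^2). \tag{S.10}
$$

Since $2a_n\sqrt u\le u+a_n^2$ and $a_n^2\le\delta_n$, (S.2) follows.

Next, $E[X\Delta_{l,b}]=\bar J(b-\beta_l)$, where

$$
\bar J=E\Big[XX'\int_0^1f_{t_l}\big(sX'(b-\beta_l)\mid X\big)\,ds\Big].
$$

We have $|X'(b-\beta_l)|\le2\xi R$. By (A2) and (A3), the density in this integral is at least $f_{\min}/2$ for $s\le f_{\min}/(4\bar f'\xi R)$. Hence the symmetric matrix $\bar J$ has eigenvalues in $[c_1,\bar f\xi^2]$, and

$$
\|I_d-\gamma\bar J\|\le1-\gamma c_1,\qquad \|\bar J-J(t_l)\|\le\bar f'\xi^3u.
$$

Using $\Psi_l(b)=S_n(t_l)-\mathbb P_nX\Delta_{l,b}$ and $S_n(t_l)=J(t_l)(\beta_l^\circ-\beta_l)$, we obtain the identity

$$
b+\gamma\Psi_l(b)-\beta_l^\circ=(I_d-\gamma\bar J)(b-\beta_l^\circ)+\gamma\{J(t_l)-\bar J\}(\beta_l^\circ-\beta_l)-\gamma(\mathbb P_n-P)X\Delta_{l,b}.
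$$

Put $v=\|b-\beta_l^\circ\|$. On $\Omega_n$ we have $u\le\min\{2R,\,v+Ca_n\}$. By (S.10), the last two terms have total norm at most

$$
C(a_nu+a_n\sqrt u+a_n^2)\le Ca_n\sqrt v+Ca_n^{3/2}\le\frac{\gamma c_1}2v+C\delta_n.
$$

Since $\rho^2=1-\gamma c_1/2$, this proves (S.1). $\square$

**Proof of Lemma 3.** Let $t^{(j)}$ be $t$ with each coordinate rounded down to a multiple of $2^{-j}$, and put

$$
j_0=\min\{\lceil\alpha^{-1}\log_2K\rceil,\ \log_2H\}.
$$

There are at most $(2^j+1)^D$ distinct increments $S_n(t^{(j)})-S_n(t^{(j-1)})$. By (B2), their summands have second moment at most $CK2^{-j\alpha}$. For $j_0<j\le\log_2H$, this is at most $C2^{-(j-j_0)\alpha}$.

Apply the maximal form of Bernstein's inequality to $S_n(t^{(j_0)})$ and to the increments at every later level. We obtain

$$
E\max_t\|S_n(t)\|\le C\sum_{j=j_0}^{\log_2H}\Big\{\Big(\frac{(j+1)2^{-(j-j_0)\alpha}}n\Big)^{1/2}+\frac{j+1}n\Big\}\le C\Big(\frac{j_0+1}n\Big)^{1/2}+\frac{C\log^2n}n.
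$$

The last term is at most $Cn^{-1/2}$, and $j_0+1\le C\log(2\min\{K,n\})$. $\square$

**Proof of Lemma 4.** The argument is a sequential version of Assouad's method. The extra logarithm for identifying all coordinates is familiar from computation with noisy queries (Feige et al., 1994).

*Step 1: A family of distributions.* Let $g$ be the smooth density specified in Section 4.2, equal to a constant $g_0$ on $[-2a_0,2a_0]$ for some $a_0>0$. Choose a nonzero infinitely differentiable function $\phi$ supported in $(0,1)^D$, with $0\le\phi\le a_0$. Divide $[0,1]^D$ into $H^D$ equal cells, indexed by $j\in\{0,\dots,H-1\}^D$, and put $\phi_j(t)=\phi(Ht-j)$.

Since $r\ge\alpha$ and $K\ge1$, we have $\theta\le\sigma/2$. For a vector of signs $\omega=(\omega_j)$, define

$$
Y(t)=U+\sum_j\zeta_j\phi_j(t),\qquad P(\zeta_j=\pm1)=\frac{\sigma\pm\theta\omega_j}2,\qquad P(\zeta_j=0)=1-\sigma.
$$

Here $U$ has density $g$, and all variables are independent. Let $X$ be independent of $Y$, with first coordinate $1$ and independent symmetric signs in the other coordinates. Then (A1) holds. Put

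$$
\mu_\omega=\theta\sum_j\omega_j\phi_j,\qquad \beta=(\mu_\omega,0,\dots,0)',\qquad Z(t)=\sum_j(\zeta_j-\theta\omega_j)\phi_j(t).
$$

The residual is $\eta=U+Z$, with $EZ(t)=0$ and $|Z(t)|\le2a_0$. Hence

$$
P(\eta(t)\le0\mid X)=\tau-g_0EZ(t)=\tau.
$$

The residual density $y\mapsto Eg(y-Z(t))$ satisfies (A2) and (A3). The Hölder norm of $\mu_\omega$ is at most $C\theta H^r$, so (B1) holds for small $c_*$.

The signs at $t$ and $s$ differ only if $-U$ lies between $Z(t)$ and $Z(s)$. This event has probability at most

$$
g_0E|Z(t)-Z(s)|\le2g_0\sigma\sum_j|\phi_j(t)-\phi_j(s)|\le C\sigma\min\{1,H\|t-s\|\}\le Cc_*K\|t-s\|^\alpha.
$$

Thus (B2) holds for small $c_*$. When $D=\alpha=1$, replacing $|Z(t)-Z(s)|$ by the total variation of $Z$ on $[t,s]$ proves (A6) in the same way. Conditions (A4) and (A5) follow from the smoothness of $\phi$ and the bound on $g'$. This justifies Remark 5.

*Step 2: The posterior.* Give $\omega$ the uniform prior, and fix a design and an estimator. Reveal all the $U_i$ at no cost, and answer a measurement at $(i,t)$ by revealing $\zeta_{ij}$ for the cell $j$ containing $t$. This determines $Y_i(t)$, so it can only help. Let $N_j$ be the number of distinct variables revealed in cell $j$. Then $N_j\le n$ and $\sum_jEN_j\le N$.

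The sampling and stopping rules contribute no factor depending on $\omega$ to the likelihood. Under the posterior, the $\omega_j$ are therefore independent, with log odds

$$
\Gamma_j=\log\Big(\frac{\sigma+\theta}{\sigma-\theta}\Big)\sum_{i:\ \zeta_{ij}\text{ revealed}}\zeta_{ij}.
$$

A variable has no influence on the design before it is revealed. So, given $\omega$, the event that $\zeta_{ij}$ is revealed is independent of $\zeta_{ij}$. It follows that

$$
E[\omega_j\Gamma_j]=\theta\log\Big(\frac{\sigma+\theta}{\sigma-\theta}\Big)EN_j\le\frac{4\theta^2}\sigma EN_j.
$$

On the other hand, the posterior mean of $\omega_j$ is $\tanh(\Gamma_j/2)$, and $x\tanh(x/2)\ge|x|-1$. With $\bar\Gamma=H^{-D}\sum_j|\Gamma_j|$, we conclude that

$$
E\bar\Gamma\le1+\iota. \tag{S.11}
$$

*Step 3: The two risks.* Let $\check\mu$ be the first coordinate of the estimator. We may assume it is square integrable, since otherwise both losses are infinite. Let $\check\omega_j$ be the sign of $\int\check\mu\phi_j$, with ties broken arbitrarily, and let $F$ be the fraction of cells with $\check\omega_j\ne\omega_j$. On such a cell, the Cauchy–Schwarz inequality shows that the integrated squared error is at least $\theta^2H^{-D}\|\phi\|_2^2$. Hence

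$$
\|\check\mu-\mu_\omega\|_2\ge c\theta F,\qquad \|\check\mu-\mu_\omega\|_\infty\ge c\theta\,\mathbf 1\{F>0\}.
$$

The posterior probability of an error in cell $j$ is at least $(1+e^{|\Gamma_j|})^{-1}\ge\frac12e^{-|\Gamma_j|}$. By Jensen's inequality and (S.11), $EF\ge\frac12e^{-1-\iota}$. This proves the $L_2$ claim.

By posterior independence and Jensen's inequality, the posterior probability that $F=0$ is at most

$$
\prod_j\Big(1-\frac12e^{-|\Gamma_j|}\Big)\le\exp\Big(-\frac12H^De^{-\bar\Gamma}\Big).
$$

By (S.11) and Markov's inequality, $\bar\Gamma\le2+2\iota$ with probability at least $1/2$. If $\iota\le\frac12\log(2H^D)$, then $\frac12H^De^{-\bar\Gamma}\ge e^{-2}/4$ on this event. Therefore

$$
P(F>0)\ge\tfrac12\{1-\exp(-e^{-2}/4)\},
$$

which proves the claim for the supremum norm. $\square$
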